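\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The Discrepancy of Determinantal Colorings:\\ A Gaussian Formula and a Comparison with Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

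\begin{document}
\maketitle

\begin{abstract}
Alishahi, Rajaee and Rajaei associated a determinantal random coloring to each quantum coloring, i.e.\ to each Hermitian unitary matrix. We determine the discrepancy of this random coloring. For every quantum coloring and every system of $M\ge2$ sets on $N\ge2$ points, it is within $O(\log M\log N)$, in Wasserstein distance, of the maximum of an explicit Gaussian process whose metric is a commutator norm. The error is optimal up to the factor $\log N$. The result holds for maxima of bounded linear statistics of all strongly Rayleigh processes, with no assumption on the covariance.

We then derive two limits on what determinantal repulsion can achieve. For every quantum coloring with zero diagonal, the random coloring of a suitable perfect matching has at most $8$ times its expected discrepancy, plus the error above. On the sphere $\mathbb S^d$, $d\ge2$, every determinantal projection process with $N$ points and uniform intensity has expected cap discrepancy $\Omega(N^{1/2-1/(2d)}\sqrt{\log N})$, which is the order of Beck's jittered sampling.
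\end{abstract}

\section{Introduction}
\subsection{Determinantal Colorings and Their Gaussian Counterparts}

In 1984, Beck~\cite{Beck} constructed well distributed points on a sphere by dividing it into small cells of equal area and choosing a random point in each cell. This method is called jittered sampling. Its combinatorial form is due to Matou\v sek, Welzl and Wernisch~\cite{MWW}. One finds a perfect matching of the ground set such that each of the given sets is \emph{crossed} by few edges, i.e.\ few edges have exactly one end in it. Then one gives the two ends of each edge opposite colors at random. In both methods, negative dependence is built in by hand.

Determinantal processes are a far richer source of negative dependence. A random subset $\X$ of $[N]=\{1,\dots,N\}$ is \emph{determinantal} with kernel $K$ if $\PP[I\subseteq\X]=\det(K_{ij})_{i,j\in I}$ for all $I\subseteq[N]$. Alishahi and Zamani~\cite{AZ} showed that a continuous process of this kind attains Beck's bound on $\mathbb S^2$. Alishahi, Rajaee and Rajaei~\cite{ARR} brought the idea to general set systems through the following notion.

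\begin{definition}
A \emph{quantum coloring} is an $N\times N$ Hermitian matrix $\chi$ with $\chi^2=I$. Its \emph{determinantal coloring} $\xi_\chi\in\{\pm1\}^N$ equals $1$ exactly on the determinantal process with kernel $(\chi+I)/2$. For a set system $\cl S\subseteq2^{[N]}$ we put
\[
D(\chi,\cl S)=\max_{S\in\cl S}|\xi_\chi(S)|,\qquad\text{where }\ \xi_\chi(S)=\sum_{i\in S}\xi_\chi(i).
\]
We call $\chi$ \emph{unbiased} if its diagonal is zero, i.e.\ if each point receives each color with probability $1/2$.
\end{definition}

Let $P_S$ be the diagonal projection associated with $S$, and $\|\cdot\|_2$ the Hilbert--Schmidt norm. It is shown in~\cite{ARR} that
\begin{equation}\label{eq:moment}
\E\,\xi_\chi(S)^2=\tr^2(\chi P_S)+\tfrac12\|[\chi,P_S]\|_2^2 .
\end{equation}
The \emph{quantum discrepancy} of $\cl S$ is $q=\min_\chi\max_{S}(\E\,\xi_\chi(S)^2)^{1/2}$. By Bernstein's inequality and a union bound, they prove that the combinatorial discrepancy of $M$ sets is $O(q\sqrt{\log 2M}+\log 2M)$, and they suggest that determinantal colorings might lead to constructive upper bounds in discrepancy theory.

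This raises two questions. How large is $D(\chi,\cl S)$ really? And can it be much smaller than what the classical methods give? Formula~\eqref{eq:moment} concerns one set at a time, and a union bound gives no lower estimate. We will show that the joint behavior of the sets is described by the following object.

\begin{definition}
The \emph{Gaussian counterpart} of $\xi_\chi$ is the random vector
\[
\gamma_\chi=\sum_i\chi_{ii}e_i+\sum_{i<j}|\chi_{ij}|\,g_{ij}\,(e_i-e_j),
\]
where $e_1,\dots,e_N$ is the standard basis and the $g_{ij}$ are independent standard Gaussians.
\end{definition}

We have $\E\,\xi_\chi(i)=\chi_{ii}$ and $\Cov(\xi_\chi(i),\xi_\chi(j))=-|\chi_{ij}|^2$ for $i\ne j$. Since $\chi^2=I$, it follows that $\gamma_\chi$ and $\xi_\chi$ have the same mean and covariance. In particular,
\[
\E\,\gamma_\chi(S)=\tr(\chi P_S),\qquad \Var\big(\gamma_\chi(S)-\gamma_\chi(S')\big)=\tfrac12\|[\chi,P_S-P_{S'}]\|_2^2 .
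\]

The results are stated in the next subsection. Section~\ref{sec:SR} studies the effect of conditioning on one point. Section~\ref{sec:gauss} proves the Gaussian approximation, and Section~\ref{sec:limits} its two applications. Section~\ref{sec:concl} lists what remains open. Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Main Results}

Our first result concerns a class of processes that contains all determinantal processes with a Hermitian kernel. A polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane. A random vector $X\in\{0,1\}^N$, or the random set $\X$ that it indicates, is \emph{strongly Rayleigh} if $\E\prod_iz_i^{X_i}$ is stable~\cite{BBL}. For real random variables we use the Wasserstein distance
\[
W_1(U,U')=\int_\R\big|\PP[U\le y]-\PP[U'\le y]\big|\,dy ,
\]
which is the minimum of $\E|U-U'|$ over all couplings. Our error term is
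\[
\varepsilon(M,n)=\log(2M)\,\log\Big(2+\frac{n}{\log(2M)}\Big).
\]

\begin{theorem}[Gaussian Approximation]\label{thm:main}
Suppose $X\in\{0,1\}^N$ is strongly Rayleigh, $n=\E\sum_iX_i$, and $G$ is a Gaussian vector with the same mean and covariance as $X$. For all $f_1,\dots,f_M\in[-1,1]^N$ and $a_1,\dots,a_M\in\R$,
\[
W_1\Big(\max_t\big(a_t+\ip{f_t}{X}\big),\ \max_t\big(a_t+\ip{f_t}{G}\big)\Big)\le C\,\varepsilon(M,n).
\]
\end{theorem}

Applying this to the $2M$ functions $\pm(\ip{\mathbf 1_S}{X}-|S|/2)$ answers the first question.

\begin{corollary}\label{cor:col}
For every quantum coloring $\chi$ and every system $\cl S$ of $M$ subsets of $[N]$,
\[
W_1\Big(D(\chi,\cl S),\ \max_{S\in\cl S}|\gamma_\chi(S)|\Big)\le C\,\varepsilon(M,N).
\]
\end{corollary}

Thus, whenever the expected Gaussian maximum is of larger order than $\varepsilon(M,N)$, it gives $\E D(\chi,\cl S)$ up to a factor $1+o(1)$. Gaussian lower bounds and comparison theorems, such as Sudakov's inequality and the majorizing measure theorem, carry over to determinantal colorings up to this additive error. The phases of the off-diagonal entries of $\chi$ do affect the law of $\xi_\chi$, but their effect on the discrepancy lies within the error.

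\begin{example}
Let $X$ consist of $N$ independent fair bits, let $k\le N$, and consider the $M=2^k$ functions $\ip{\mathbf 1_S}{X}-|S|/2$ with $S\subseteq[k]$. Their maximum has mean $k/4$, while the Gaussian maximum has mean $k/(2\sqrt{2\pi})$. Hence the factor $\log(2M)$ in Theorem~\ref{thm:main} is necessary.
\end{example}

For determinantal and strongly Rayleigh processes, central limit theorems for a fixed number of statistics are proved in~\cite{Sosh,GLP,MS}. Maxima of many statistics have been bounded from above by concentration inequalities~\cite{PP,BGST,BEGLM}. Theorem~\ref{thm:main} is two-sided, its error does not grow with the variances, and it requires no decay of correlations. For sums of independent vectors, Gaussian approximation of maxima was developed by Chernozhukov, Chetverikov and Kato~\cite{CCK}, and nearly optimal rates for general covariance have appeared recently; see~\cite{LM,CCKK}. Our contribution is the dependent case.

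We turn to the second question. The permutation matrix $\chi_{\cl M}$ of a perfect matching $\cl M$ of $[N]$ is an unbiased quantum coloring, and its determinantal coloring is exactly the random coloring of~\cite{MWW}. These very special matrices turn out to be nearly optimal.

\begin{theorem}[Comparison with Matchings]\label{thm:match}
Suppose $\chi$ is an unbiased quantum coloring and $\cl S$ is a system of $M$ subsets of $[N]$. There is a perfect matching $\cl M$ of $[N]$ such that
\begin{enumerate}[label=\textbf{\roman*.}]
\item each $S\in\cl S$ is crossed by at most $14\,\|[\chi,P_S]\|_2^2+C\log(2M)$ edges of $\cl M$;
\item $\E D(\chi_{\cl M},\cl S)\le 8\,\E D(\chi,\cl S)+C\,\varepsilon(M,N)$.
\end{enumerate}
\end{theorem}

For $\chi=\chi_{\cl M}$, the right-hand side of~\eqref{eq:moment} is the number of edges crossing $S$. So part~i identifies the square of the quantum discrepancy, when restricted to unbiased colorings. It is the least crossing number of a perfect matching, up to a constant factor and an additive $O(\log 2M)$. Part~ii says that even the cancellations missed by a union bound can be reproduced by a matching.

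\begin{example}
Unbiasedness cannot be dropped. On the ground set $\{0,1\}^k$, $k\ge2$, take the $k$ sets $\{x:x_i=1\}$. The parity coloring is a diagonal quantum coloring with discrepancy $0$. But every perfect matching has at least $N/(2k)$ edges crossing one of these sets, so its random coloring has expected discrepancy $\Omega(\sqrt{N/k})$.
\end{example}

Finally, we return to the sphere. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Orthonormal functions $\phi_1,\dots,\phi_N\in L^2(\sigma)$ define the kernel $K(x,y)=\sum_i\phi_i(x)\overline{\phi_i(y)}$. The corresponding \emph{determinantal projection process} consists of $N$ points with joint density $\det(K(x_i,x_j))/N!$. It has \emph{uniform intensity} if $K(x,x)=N$ almost everywhere.

\begin{theorem}\label{thm:sphere}
For each $d\ge2$ there are $c_d>0$ and $N_d$ such that every determinantal projection process $\X$ on $\mathbb S^d$ with $N\ge N_d$ points and uniform intensity satisfies
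\[
\E\sup_{H:\,\text{spherical cap}}\big|\,|\X\cap H|-N\sigma(H)\big|\ \ge\ c_d\,N^{\frac12-\frac1{2d}}\sqrt{\log N}.
\]
\end{theorem}

Jittered sampling belongs to this class, with the $\phi_i$ being normalized indicators of the cells, and Beck's argument gives a matching upper bound for it. Hence no choice of kernel in this class improves on its order. Beck's lower bound for arbitrary point sets lacks the factor $\sqrt{\log N}$; see~\cite{BEGLM} for an account.

\section{Conditioning a Strongly Rayleigh Process}\label{sec:SR}

We use the following results of Borcea, Br\"and\'en and Liggett~\cite{BBL}.

\begin{proposition}\label{prop:BBL}\leavevmode
\begin{enumerate}[label=\textbf{\roman*.}]
\item Determinantal processes on $[N]$ with Hermitian kernels are strongly Rayleigh.
\item If $X$ is strongly Rayleigh, then $\Cov(X_i,X_j)\le0$ for $i\ne j$, and $X$ remains strongly Rayleigh after conditioning on the value of a coordinate.
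\item If $\X\subseteq[N]$ is strongly Rayleigh, so is its union with a uniformly chosen subset of $\{N+1,\dots,2N\}$ of size $N-|\X|$.
\item Suppose $(Y_1,\dots,Y_r)\in\{0,\dots,N\}^r$ has a stable generating polynomial. Take $r$ disjoint sets of size $N$ and, given $Y$, independently choose a uniform $Y_a$-element subset of the $a$-th set for each $a$. The union is strongly Rayleigh.
\end{enumerate}
\end{proposition}

In the rest of this section $X$ is strongly Rayleigh and $\sum_iX_i$ is constant. Let $m$ and $\Sigma$ be its mean and covariance. The rows of $\Sigma$ sum to zero, so
\begin{equation}\label{eq:laplace}
\Sigma=\sum_{i<j}(-\Sigma_{ij})(e_i-e_j)(e_i-e_j)^T .
\end{equation}
Fix $k$ such that $p=\PP[X_k=1]$ lies in $(0,1)$. Let $m^b$ and $\Sigma^b$ be the mean and covariance of $X$ given $X_k=b$. For $j\ne k$ put $u_j=e_k-e_j$ and $q_j=-\Sigma_{kj}/(p(1-p))$. The $q_j$ form a probability vector. Define
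\begin{equation}\label{eq:vQ}
v=\sum_{j\ne k}q_ju_j,\qquad Q=\sum_{j\ne k}q_ju_ju_j^T .
\end{equation}
Since $\Cov(X_k,X)=p(1-p)(m^1-m^0)$, we have $m^1-m^0=v$. The next lemma shows that $Q$ also controls the change in the covariance. Here $\preceq$ is the positive semi-definite order. The concavity used in the proof is a known feature of quotients of hyperbolic polynomials (compare~\cite{BGLS}).

\begin{lemma}\label{lem:cond}
It holds that $-(Q-vv^T)\preceq\Sigma^1-\Sigma^0\preceq Q-vv^T$.
\end{lemma}

\begin{proof}
Write the generating polynomial of $X$ as $pz_kP_1(z)+(1-p)P_0(z)$, where $z=(z_j)_{j\ne k}$ and $P_b$ is the generating polynomial of $(X_j)_{j\ne k}$ given $X_k=b$. Both $P_0$ and $P_1$ are stable. The quotient $h=P_0/P_1$ is homogeneous of degree one, with $h(\mathbf 1)=1$ and $\nabla h(\mathbf 1)=q$. If all $z_j$ are in the upper half-plane, the root $z_k=-(1-p)h(z)/p$ is not, and so $\operatorname{Im}h(z)\ge0$.

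Fix $f\in\R^N$, and let $f'$ be $f$ without its $k$-th coordinate. The real rational function
\[
\zeta\mapsto h(\zeta\mathbf 1+f')=\zeta+\ip{q}{f'}+\frac{\nabla^2h(\mathbf 1)[f',f']}{2\zeta}+O(\zeta^{-2})\qquad(\zeta\to\infty)
\]
has non-negative imaginary part on the upper half-plane. Therefore its poles are real and simple, with negative residues. The coefficient of $1/\zeta$ is the sum of these residues, so $\nabla^2h(\mathbf 1)[f',f']\le0$.

Now $\psi(s)=\log h\big((e^{sf_j})_{j\ne k}\big)$ is a difference of two cumulant generating functions, and $\psi''(0)=f^T(\Sigma^0-\Sigma^1)f$. By the chain rule,
\[
\psi''(0)=\nabla^2h(\mathbf 1)[f',f']+\sum_jq_jf_j^2-\Big(\sum_jq_jf_j\Big)^2\le f^T(Q-vv^T)f .
\]
The function $1/h(1/z)=-1/h(-1/z)$, with reciprocals taken coordinatewise, has all the properties of $h$ that gave this inequality. It turns $\psi(s)$ into $-\psi(-s)$. Hence the same bound holds for $-\psi''(0)$.
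\end{proof}

\section{Gaussian Approximation}\label{sec:gauss}

We reveal the coordinates of $X$ in random order, as in coordinate-by-coordinate localization~\cite{CE}. At each stage we replace the conditional law by the Gaussian law with the same mean and covariance. This is a form of Lindeberg's method, applied to a smoothed maximum as in~\cite{Chat,CCK}. The main point is that the errors for all possible choices of the next coordinate add up to a single Fisher information, which is only $O(\log 2M)$.

In this section $L=\log(2M)$, and $g$ is a standard Gaussian vector in $\R^N$.

\subsection{A Log-Concave Partition of Unity}

For $x\in\R^N$ put $\lambda_t(x)=a_t+\ip{f_t}{x}$ and $F=\log\sum_{t=1}^Me^{\lambda_t}$. Given a level $y\in\R$, add an index $0$ with $f_0=0$ and $\lambda_0=y$, and set
\[
\pi_t=\frac{e^{\lambda_t}}{\sum_{s=0}^Me^{\lambda_s}},\qquad 0\le t\le M .
\]
Then $\pi_0(x)=\PP[F(x)+\Lambda\le y]$, where $\Lambda$ is a standard logistic variable. For a triple $\tau=(y,s,t)$ with $y\in\R$, $1\le s\le M$ and $0\le t\le M$, define
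\[
\rho_\tau=\pi_0\pi_s\pi_t .
\]
We write $\int d\tau$ for integration in $y$ together with summation in $s,t$. Each $\rho_\tau$ is log-concave in $x$, and $\int\rho_\tau\,d\tau=\int\pi_0(1-\pi_0)\,dy=1$. From $\nabla\pi_t=\pi_t(f_t-\sum_s\pi_sf_s)$ we get, for each $y$,
\begin{equation}\label{eq:derpi}
\nabla\pi_0=-\sum_{s,t}\rho_\tau f_s,\qquad\nabla^2\pi_0=-\sum_{s,t}\rho_\tau\,f_s(f_s-2f_t)^T .
\end{equation}

For $m\in\R^N$ and a positive semi-definite $\Sigma$, put
\[
\Phi_y(m,\Sigma)=\E\,\pi_0(m+\Sigma^{1/2}g),\qquad\mu_\tau(m,\Sigma)=\E\,\rho_\tau(m+\Sigma^{1/2}g).
\]
From now on $\nabla$ acts on $m$. Let
\[
z_\tau=\nabla\log\mu_\tau,\qquad A_\tau=-\nabla^2\log\mu_\tau .
\]
Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem~\cite{Prek}, so $A_\tau\succeq0$.

\begin{lemma}\label{lem:tame}
For $1\le r\le4$ and all $m,\Sigma,\tau$, the tensor $\nabla^r\log\mu_\tau$ is a linear combination of tensors $f_{t_1}\otimes\dots\otimes f_{t_r}$ in which the absolute values of the coefficients sum to at most $C$.
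\end{lemma}

\begin{proof}
Call such a tensor tame. Up to changing $C$, tameness is preserved by tensor products, permutations of the factors, sums of boundedly many terms, and averages. We have $\log\rho_\tau=\lambda_0+\lambda_s+\lambda_t-3\log\sum_{i=0}^Me^{\lambda_i}$. The derivatives of the last logarithm are the cumulants of a random vector that equals $f_i$ with probability $\pi_i$. Hence the derivatives of $\log\rho_\tau$ are tame, and so are the tensors $\nabla^r\rho_\tau/\rho_\tau$. The tensor $\nabla^r\mu_\tau/\mu_\tau$ is an average of these. Finally, $\nabla^r\log\mu_\tau$ is a fixed polynomial in the tensors $\nabla^i\mu_\tau/\mu_\tau$, $i\le r$.
\end{proof}

These bounds are uniform in $\tau$, and they justify every differentiation under $\int d\tau$ below. We have $\nabla^2\mu_\tau=\mu_\tau(z_\tau z_\tau^T-A_\tau)$. Differentiating $\int\mu_\tau\,d\tau=1$ twice gives two expressions for the Fisher information matrix:
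\begin{equation}\label{eq:fisher}
\cl I(m,\Sigma):=\int\mu_\tau\,z_\tau z_\tau^T\,d\tau=\int\mu_\tau A_\tau\,d\tau .
\end{equation}

\begin{lemma}\label{lem:info}
For all $m$ and $\Sigma$, $\ \tr\big(\Sigma\,\cl I(m,\Sigma)\big)\le CL$.
\end{lemma}

\begin{proof}
Given $g$, draw $\tau=(y,s,t)$ with density $\rho_\tau(x)$, where $x=m+\Sigma^{1/2}g$. Then $\tau$ has density $\mu_\tau$. Gaussian integration by parts gives $\Sigma^{1/2}z_\tau=\E[g\mid\tau]$, so
\[
\tr(\Sigma\,\cl I)=\E\,\big|\E[g\mid\tau]\big|^2 .
\]
Write $\Sigma^{1/2}f_s=b_s\omega_s$ with $b_s\ge0$ and $|\omega_s|=1$. Put $\kappa_s=\max(1,b_s)$, and decompose $g=\ip{g}{\omega_s}\omega_s+g^\perp$. The first component contributes at most $\E\max_s\ip{g}{\omega_s}^2\le CL$.

For the second component, note that
\[
\rho_\tau(x)\le\pi_0\pi_s\le e^{-|y-\lambda_s(x)|},\qquad\lambda_s(x)=\lambda_s(m)+b_s\ip{g}{\omega_s}.
\]
For fixed $\tau$, the Gaussian average of this bound over $\ip{g}{\omega_s}$ is at most $1/\kappa_s$. Hence, given $\tau$, the vector $g^\perp$ has density at most $1/(\kappa_s\mu_\tau)$ with respect to the standard Gaussian measure on $\omega_s^\perp$. If $\eta=\E[g^\perp\mid\tau]$, Jensen's inequality gives
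\[
e^{|\eta|^2}\le\E\big[e^{\ip{\eta}{g^\perp}}\mid\tau\big]\le\frac{e^{|\eta|^2/2}}{\kappa_s\mu_\tau},\qquad\text{so}\quad|\eta|^2\le2\log\frac1{\kappa_s\mu_\tau}.
\]
Compare $\mu_\tau$ with the probability density $\nu_\tau=e^{-|y-\lambda_s(m)|/\kappa_s}/(2\kappa_sM(M+1))$. Since $\E\log(\nu_\tau/\mu_\tau)\le0$,
\[
\E\log\frac1{\kappa_s\mu_\tau}\le\log\big(2M(M+1)\big)+\E\,\frac{|y-\lambda_s(m)|}{\kappa_s}.
\]
The last fraction is at most $|y-F(x)|+\big(F(x)-\lambda_s(x)\big)+|\ip{g}{\omega_s}|$. Given $g$, the variable $y-F(x)$ is standard logistic, and the index $s$ has probability $e^{\lambda_s(x)-F(x)}$. So the first term has mean at most $2$. The conditional mean of the second is the entropy of $s$, which is at most $\log M$. The third has mean at most $C\sqrt L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the effect of revealing one coordinate.

\begin{lemma}\label{lem:step}
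With the assumptions and notation of Section~\ref{sec:SR},
\[
\int\big|p\,\Phi_y(m^1,\Sigma^1)+(1-p)\Phi_y(m^0,\Sigma^0)-\Phi_y(m,\Sigma)\big|\,dy\le Cp(1-p)\tr\big(Q\,\cl I(m,\Sigma)\big).
\]
Moreover, $\tr(Q\,\cl I(m,\Sigma))\le C$.
\end{lemma}

\begin{proof}
For $0\le\theta\le1$ define
\[
m(\theta)=m^0+\theta v,\qquad\Sigma(\theta)=(1-\theta)\Sigma^0+\theta\Sigma^1+\theta(1-\theta)vv^T .
\]
This path goes from $(m^0,\Sigma^0)$ to $(m^1,\Sigma^1)$, and it passes through $(m,\Sigma)$ at $\theta=p$. We evaluate all functions along it. Put $B=\Sigma'(\theta)=\Sigma^1-\Sigma^0+(1-2\theta)vv^T$. By Lemma~\ref{lem:cond},
\[
-Q\preceq B\preceq Q,\qquad vv^T\preceq Q .
\]
Write $|x|_Q^2=x^TQx$. Then $|x^TBx'|\le|x|_Q|x'|_Q$ for all $x,x'$. Each of $|\ip{f_t}{u_j}|$, $|\ip{f_t}{v}|$ and $|f_t|_Q$ is at most $2$. So by Lemma~\ref{lem:tame}, every complete contraction of $\nabla^r\log\mu_\tau$, $r\le4$, against the vectors $u_j,v$ and the matrices $Q,B$ is bounded by $C$. In particular $|z_\tau|_Q\le C$, which gives the second claim.

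By~\eqref{eq:fisher},
\begin{equation}\label{eq:J}
J(\theta):=\tr\big(Q\,\cl I(m(\theta),\Sigma(\theta))\big)=\int\mu_\tau|z_\tau|_Q^2\,d\tau=\int\mu_\tau\tr(QA_\tau)\,d\tau .
\end{equation}

\medskip\noindent\textbf{Step 1: $\int|\partial_\theta^2\Phi_y|\,dy\le10J(\theta)$.}
Let $\Delta_B=\sum_{i,j}B_{ij}\partial_i\partial_j$. Along the path, Gaussian averages of smooth functions with bounded derivatives satisfy $\partial_\theta=\partial_v+\frac12\Delta_B$. (For singular covariances, add a small multiple of $I$ and pass to the limit.) Since $B'=-2vv^T$, the terms of second order cancel in the second derivative:
\[
\partial_\theta^2\Phi_y=\big(\partial_v+\tfrac12\Delta_B\big)^2\Phi_y-\partial_v^2\Phi_y=\Delta_B\big(\partial_v+\tfrac14\Delta_B\big)\Phi_y .
\]
By~\eqref{eq:derpi}, this equals $\sum_{s,t}c_{st}\Delta_B\mu_\tau$, where
\[
c_{st}=-\ip{f_s}{v}-\tfrac14f_s^TB(f_s-2f_t),\qquad|c_{st}|\le5 .
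\]
Because $A_\tau\succeq0$,
\[
|\Delta_B\mu_\tau|=\mu_\tau\big|z_\tau^TBz_\tau-\tr(BA_\tau)\big|\le\mu_\tau\big(|z_\tau|_Q^2+\tr(QA_\tau)\big).
\]
Integrating and using~\eqref{eq:J} completes this step.

\medskip\noindent\textbf{Step 2: $J(\theta)\le CJ(p)$.}
Fix $\tau$, drop it from the notation, and put $\alpha=\tr(QA)$. We have
\[
\partial_\theta\log\mu=\ip{v}{z}+\tfrac12z^TBz-\tfrac12\tr(BA),
\]
which is bounded by $C$. Differentiating this identity in the mean, in a direction $u=u_j$, gives
\[
\partial_\theta\ip{u}{z}=-v^TAu-z^TBAu-\tfrac12\partial_u\tr(BA).
\]
We claim that the square of each term is at most $C\alpha$. Since $u^TAu\le C$ and $A^{1/2}QA^{1/2}\preceq\alpha I$,
\[
(v^TAu)^2\le(v^TAv)(u^TAu)\le C\alpha,\qquad(z^TBAu)^2\le|z|_Q^2\,u^TAQAu\le C\alpha .
\]
For the third term, recall that a non-negative function $\varphi$ on $\R$ with $\varphi''\le C$ satisfies $(\varphi')^2\le2C\varphi$, by Taylor's formula. If $P$ is $Q$ or $Q+B$, then $\tr(PA)$ is a non-negative function of the mean on all of $\R^N$, and its second derivative in the direction $u$ is bounded by $C$. Hence
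\[
\big(\partial_u\tr(PA)\big)^2\le C\tr(PA)\le C\alpha .
\]
Writing $B=(Q+B)-Q$ proves the claim.

Averaging over $j$ with the weights $q_j$, we obtain $|\partial_\theta z|_Q^2\le C\alpha$. Therefore, by~\eqref{eq:J},
\[
|J'(\theta)|\le\int\mu_\tau\big(C|z_\tau|_Q^2+2|z_\tau|_Q\,|\partial_\theta z_\tau|_Q\big)\,d\tau\le CJ(\theta),
\]
and Gr\"onwall's inequality completes this step.

\medskip
Finally, every $C^2$ function $h$ on $[0,1]$ satisfies
\[
p\,h(1)+(1-p)h(0)-h(p)=\int_0^1\min(p,\theta)\big(1-\max(p,\theta)\big)h''(\theta)\,d\theta ,
\]
and the kernel here lies between $0$ and $p(1-p)$. Apply this to $h=\Phi_y$, and integrate in $y$ using Steps 1 and 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarge $X$ as in Proposition~\ref{prop:BBL}.iii, and extend each $f_t$ by zero. The old coordinates have total variance at most $n$. So do the new ones, since each of them is $0$ with probability $n/N$. We keep the letters $X$, $G$ and $N$ for the enlarged objects. Now $\sum_iX_i$ is constant and $V:=\sum_i\Var X_i\le2n$.

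Write $p_k$ and $Q_k$ for the $p$ and $Q$ that belong to the coordinate $k$. By~\eqref{eq:laplace} and~\eqref{eq:vQ},
\[
\sum_kp_k(1-p_k)Q_k=2\Sigma ,
\]
where deterministic coordinates are omitted. By Lemma~\ref{lem:info} and the second claim of Lemma~\ref{lem:step}, the errors in Lemma~\ref{lem:step} therefore sum over $k$ to at most
\begin{equation}\label{eq:sum}
C\min(L,\tr\Sigma).
\end{equation}
By Proposition~\ref{prop:BBL}.ii, this also holds after conditioning on any set of coordinates.

Reveal the coordinates in a uniformly random order, independent of $X$. Let $m_r$ and $\Sigma_r$ be the conditional mean and covariance when $r$ coordinates are still hidden. Each coordinate is then hidden with probability $r/N$, and conditioning does not increase variance on average. Thus $\E\tr\Sigma_r\le Vr/N$. The next coordinate is uniform among the $r$ hidden ones, so~\eqref{eq:sum} gives
\[
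\int\big|\E\,\Phi_y(m_{r-1},\Sigma_{r-1})-\E\,\Phi_y(m_r,\Sigma_r)\big|\,dy\le\frac Cr\min\Big(L,\frac{Vr}N\Big)\le\frac{CL\,V/N}{L+Vr/N}.
\]
The sum over $1\le r\le N$ is at most $CL\int_0^V\frac{dx}{L+x}=CL\log(1+V/L)$.

Take $\Lambda$ independent of $X$ and $G$. For $r=N$ and $r=0$, the function $y\mapsto\E\,\Phi_y(m_r,\Sigma_r)$ is the distribution function of $F(G)+\Lambda$ and of $F(X)+\Lambda$, respectively. Hence
\[
W_1\big(F(X)+\Lambda,\ F(G)+\Lambda\big)\le CL\log(1+2n/L).
\]
Since $0\le F-\max_{1\le t\le M}\lambda_t\le\log M$ and $\E|\Lambda|\le2$, the theorem follows.
\end{proof}

\begin{remark}
Suppose that each $\ip{f_t}{X}$ has variance at least $b^2>0$. By Nazarov's inequality~\cite{Naz}, the Gaussian maximum has a density bounded by $C\sqrt L/b$. Theorem~\ref{thm:main} then shows that the distribution functions of the two maxima differ by at most $C\big(L^{3/2}\log(2+n/L)/b\big)^{1/2}$, uniformly in the $a_t$. This is a central limit theorem on rectangles in which the number of statistics may be exponential in a power of $b$.
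\end{remark}

\section{Limits of Determinantal Constructions}\label{sec:limits}

We need two standard facts about Gaussian vectors (see~\cite[Ch.~7]{Ver}).

\begin{proposition}\label{prop:gauss}
Let $(U_t)_{t\le k}$ and $(U'_t)_{t\le k}$ be centered Gaussian vectors.
\begin{enumerate}[label=\textbf{\roman*.}]
\item (Sudakov--Fernique) If $\E(U_s-U_t)^2\le\E(U'_s-U'_t)^2$ for all $s,t$, then $\E\max_tU_t\le\E\max_tU'_t$.
\item (Sudakov) If $\E(U_s-U_t)^2\ge b^2$ for all $s\ne t$, then $\E\max_tU_t\ge b\sqrt{\log k}/C$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:match}}

For non-negative weights $w_{ij}$ on the pairs of $[N]$, let $w(\delta S)$ be the total weight of the pairs that cross $S$. We will round the weights $|\chi_{ij}|^2$ to a matching. A matching that crosses \emph{every} set at most $O(\log N\log\log N)$ times its weight is provided by Haqi and Oveis Gharan~\cite{HO}, and the factor is improved to $O(\log N)$ in~\cite{Tree}. Such a loss would cost a factor $\sqrt{\log N}$ in the discrepancy. We need a constant factor, but only for a given family of sets.

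\begin{lemma}\label{lem:round}
Suppose $N$ is even and $w(\delta S)\ge1$ for every set $S$ of odd size. For each family $\cl F\subseteq2^{[N]}$ there is a perfect matching of $[N]$ in which every $S\in\cl F$ is crossed by at most $28\,w(\delta S)+100\log(|\cl F|+1)$ edges.
\end{lemma}

The proof combines Jain's iterated rounding~\cite{Jain} with an exponential potential of the kind used in~\cite{LRR}; compare also~\cite{Ban}. We use the following case of the uncrossing lemma of~\cite{Jain}.

\begin{proposition}\label{prop:uncross}
Consider a multigraph with positive values on its edges and an even number of marked vertices. Call a set of vertices odd if it contains an odd number of marked ones, and suppose that the cut of each odd set has value at least $1$. Then the incidence vectors of the odd cuts of value exactly $1$ are spanned by those coming from a laminar family of such odd sets.
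\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We maintain a collection of \emph{bought} edges on $[N]$, whose connected components are called \emph{blocks}. Each block is a \emph{node}, an \emph{inner} block, or a \emph{retired} block, and only nodes may have odd size.

We also maintain a collection of \emph{links}. A link is a sequence of blocks $B_0,\dots,B_r$ together with $r$ edges, the $i$-th of which joins a point of $B_{i-1}$ to a point of $B_i$. Its ends $B_0$ and $B_r$ are nodes, and its other blocks are inner. Each inner block occurs exactly once among all links. A link is \emph{long} if $r>1$. Each link $\ell$ has a value $x_\ell\ge0$, and we require \emph{feasibility}: for every set of nodes of odd total size, the links with exactly one end in it have total value at least $1$.

Initially nothing is bought, every point is a node, and every pair $ij$ is a link of value $w_{ij}$.

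\medskip\noindent\textbf{Costs.}
Let $\varphi(x)=16x(1-x)$ for $x\le1/6$, and $\varphi(x)=20/9$ for $x\ge1/6$. This function is non-decreasing, and $1+\varphi(1/12)=20/9$. For a set $S$, let $b_S$ be the number of bought edges that cross $S$, and let $n_{S\ell}$ be the number of edges of $\ell$ that cross $S$. Let $t_S$ be the number of non-retired blocks that are \emph{split} by $S$, i.e.\ meet both $S$ and its complement. Define
\[
c_S=b_S+\tfrac{20}9\,t_S+\sum_{\ell:\,n_{S\ell}\ge1}\big(n_{S\ell}\min(1,12x_\ell)+\varphi(x_\ell)\big).
\]
Initially $c_S\le28\,w(\delta S)$. Consider the potential
\[
\Psi=\sum_S\omega_S\exp\Big(\frac{c_S-28\,w(\delta S)}{100}\Big),
\]
where $S$ runs over $\cl F$ with $\omega_S=1$, and over the $N$ singletons with $\omega_S=1/N$. Initially $\Psi\le|\cl F|+1$. We will remove all links without increasing $\Psi$.

\medskip\noindent\textbf{Moves.}
Apply the following moves as long as possible, always giving priority to the first. Whenever a link is deleted, its inner blocks are retired.
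\begin{enumerate}
\item Delete a link that has value $0$ or equal ends.
\item If a link has value at least $1/6$, buy its edges. The link disappears and its blocks merge into one node.
\item If an even node is the end of at most one link, retire the node and delete that link, if any.
\item If an even node is the end of exactly two links, join them into one link with the smaller of the two values. The node becomes inner.
\item If a long link has value at most $1/12$, replace it by the single edge between its two extreme points, with the same value, and retire its inner blocks.
\end{enumerate}
Each move decreases the number of links plus the number of non-retired blocks.

Each move preserves feasibility. This is clear for Moves 1 and 5, and Move 2 is a contraction. For Moves 3 and 4, take a cut of the new system, and put the removed node on the side of the far end of its link of largest value. This gives a cut of the old system with the same parity and value.

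No move increases any $c_S$. This is clear for Moves 1, 3 and 4. In Move 2, the term $n_{S\ell}$ pays for the increase of $b_S$. The merged block is split only if one of its parts was split or $n_{S\ell}\ge1$, and in the latter case $\varphi(x_\ell)=20/9$ pays for it. In Move 5, the cost of the link does not increase if $n_{S\ell}\ge1$. If $n_{S\ell}=0$ and the new edge crosses $S$, then some inner block was split. Retiring it saves $20/9$, while the new link costs at most $1+\varphi(1/12)=20/9$.

\medskip\noindent\textbf{Changing the values.}
Suppose that $k\ge1$ links remain and no move applies. Keeping everything else fixed, minimize $\Psi$ over the feasible values that satisfy $0\le x_\ell\le1/6$ for all links and $x_\ell\ge1/12$ for long links. This compact set contains the current values. We claim that at a minimizer $x$ one of these bounds is attained, so that a move applies again.

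Suppose not. Let $k_1$ and $k_0$ be the numbers of odd and even nodes. Each odd node is an end of at least $6$ links, by feasibility, and each even node is an end of at least $3$. Hence $2k_1+k_0\le2k/3$.

A laminar family of odd sets of nodes has at most $2k_1+k_0$ members. Indeed, it has at most $k_1$ minimal members, and hence at most $k_1$ members with two or more children. Each other member contains a node that lies in no smaller member, so there are at most $k_1+k_0$ of those. By Proposition~\ref{prop:uncross}, the directions $h\in\R^k$ that preserve all tight feasibility constraints form a subspace $W$ with $\dim W\ge k/3$.

For $h\in W$ and small $|\epsilon|$, the values $x+\epsilon h$ are admissible. The function $\min(1,12x_\ell)$ is locally constant for long links. For the other links it is concave and $n_{S\ell}\le1$. Therefore
\[
c_S(x+\epsilon h)\le c_S(x)+\epsilon\ip{\beta_S}{h}-16\epsilon^2\sum_{\ell:\,n_{S\ell}\ge1}h_\ell^2 ,
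\]
for a vector $\beta_S$ with entries in $[0,28]$ that vanish where $n_{S\ell}=0$. Let $y_S$ be the term of $S$ in $\Psi(x)$, and put $d_\ell=\sum_{S:\,n_{S\ell}\ge1}y_S$. The singletons ensure that $d_\ell>0$. We obtain
\[
\frac{\Psi(x+\epsilon h)+\Psi(x-\epsilon h)}2\le\Psi(x)+\frac{\epsilon^2}{100}\Big[\frac1{200}\sum_Sy_S\ip{\beta_S}{h}^2-16\sum_\ell d_\ell h_\ell^2\Big]+O(|\epsilon|^3).
\]
Sum the bracket over a basis of $W$ that is orthonormal for the form $\sum_\ell d_\ell h_\ell^2$. By Bessel's inequality, the result is at most
\[
\frac1{200}\sum_Sy_S\sum_\ell\frac{\beta_{S\ell}^2}{d_\ell}-\frac{16k}3\le\Big(\frac{28^2}{200}-\frac{16}3\Big)k<0 .
\]
So the bracket is negative for some $h$, which contradicts minimality.

\medskip\noindent\textbf{The matching.}
After finitely many moves no link remains. By feasibility, all blocks are then even. In each block take a spanning tree of bought edges, and pair up the points so that the total distance in the tree is minimal. The paths that join the pairs are edge-disjoint, since two paths with a common edge could be re-paired to save that edge. Hence at most $b_S\le c_S$ pairs cross $S$. The bound $\Psi\le|\cl F|+1$ finishes the proof.
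\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Since $\tr\chi=0$, the number $N$ is even. Put $w_{ij}=|\chi_{ij}|^2$. By~\eqref{eq:moment},
\[
w(\delta S)=\tfrac12\|[\chi,P_S]\|_2^2=\E\,\xi_\chi(S)^2 .
\]
If $|S|$ is odd, then $\xi_\chi(S)$ is an odd integer, and so $w(\delta S)\ge1$.

Let $T=\{\pm\mathbf 1_S:S\in\cl S\}$. The difference $f$ of two elements of $T$ takes integer values in an interval of length $2$. So it has at most two non-trivial level sets $\{f\ge l\}$, $l\in\mathbb Z$. Let $\cl F$ consist of $\cl S$ and all these level sets. Then $|\cl F|\le9M^2$, and the matching $\cl M$ given by Lemma~\ref{lem:round} satisfies part~i.

For each such $f$ we have $|f_i-f_j|\le(f_i-f_j)^2\le2|f_i-f_j|$, and $|f_i-f_j|$ is the number of levels whose sets are crossed by $ij$. With $L=\log(2M)$, it follows that
\[
\Var\ip{f}{\gamma_{\chi_{\cl M}}}=\sum_{ij\in\cl M}(f_i-f_j)^2\le56\sum_{i<j}w_{ij}|f_i-f_j|+CL\le56\Var\ip{f}{\gamma_\chi}+CL .
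\]
Let $(g_t)_{t\in T}$ be standard Gaussians, independent of each other and of $\gamma_\chi$. Apply Proposition~\ref{prop:gauss}.i to $\ip{t}{\gamma_{\chi_{\cl M}}}$ and $\sqrt{56}\,\ip{t}{\gamma_\chi}+\sqrt{CL}\,g_t$. Since $\E\max_tg_t\le\sqrt{2L}$, this gives
\[
\E\max_{S\in\cl S}|\gamma_{\chi_{\cl M}}(S)|\le8\,\E\max_{S\in\cl S}|\gamma_\chi(S)|+CL .
\]
Part~ii follows by applying Corollary~\ref{cor:col} to both $\chi_{\cl M}$ and $\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}}

In this subsection constants may depend on $d$, and $N$ is large. We first check that Theorem~\ref{thm:main} applies to any finite family of caps. Let $E_1,\dots,E_r$ be the cells of the partition that the caps generate. By the Cauchy--Binet formula for integrals, the counts $|\X\cap E_a|$ have generating polynomial
\[
\det\Big(\sum_az_aB_a\Big),\qquad B_a=\Big(\int_{E_a}\phi_i\overline{\phi_j}\,d\sigma\Big)_{i,j\le N}.
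\]
The $B_a$ are positive semi-definite and sum to $I$, so this polynomial is stable. By Proposition~\ref{prop:BBL}.iv, the counts are realized by a strongly Rayleigh process with $N$ points on a finite set. Hence Theorem~\ref{thm:main} applies with $n=N$, and for at most $N$ caps its error is $O(\log^2N)$.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $w$ be the measure $|K(x,y)|^2\,d\sigma(x)\,d\sigma(y)$, and put $\psi_H(x,y)=\mathbf 1_H(x)-\mathbf 1_H(y)$. The covariance of the counts in $H$ and $H'$ is $\frac12\int\psi_H\psi_{H'}\,dw$. Let $U_H$ be the centered Gaussian process with this covariance. Let $r$ be the radius of a cap of measure $1/(2N)$, so that $r$ has order $N^{-1/d}$. Since $d\ge2$, we have $\log^2N=o(\sqrt{Nr})$. It therefore suffices to find at most $N$ caps with $\E\max_H|U_H|\ge\sqrt{Nr\log N}/C$.

The marginals of $w$ equal $N\sigma$, and its density is at most $K(x,x)K(y,y)=N^2$. Hence the pairs at distance less than $r$ have mass at most $N/2$, out of the total mass $N$. We will use that a uniformly random hemisphere separates $x$ and $y$ with probability $\dist(x,y)/\pi$.

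Put $R=N^{-1/(2d)}$. If the pairs at distance more than $R$ have mass at least $N/4$, then some hemisphere has $\Var U_H\ge NR/(8\pi)$. This is much larger than $Nr\log N$, and one hemisphere suffices.

Otherwise, the pairs with $r\le\dist(x,y)\le R$ have mass at least $N/4$. Let $w'$ be the restriction of $w$ to these pairs, multiplied by $r/\dist(x,y)$. Then $w'\le w$. Take norms and inner products in $L^2(w')$. For independent random hemispheres $H$ and $H'$,
\begin{equation}\label{eq:hemi}
\E\|\psi_H\|^2\ge\frac{Nr}{4\pi},\qquad\E\,|\ip{\psi_H}{\psi_{H'}}|\le\int\frac{\dist(x,y)^2}{\pi^2}\,dw'\le NrR .
\end{equation}
If $H$ separates $x$ and $y$, then $\dist(x,y)\ge\dist(x,\partial H)$. So every hemisphere satisfies
\[
\|\psi_H\|^2\le N\int\min\Big(1,\frac r{\dist(x,\partial H)}\Big)\,d\sigma(x)\le CNr\log N .
\]
Together with~\eqref{eq:hemi}, this shows that the event $\|\psi_H\|^2\ge Nr/(8\pi)$ has probability at least $1/(C\log N)$.

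Draw $k=\lfloor R^{-1/3}\rfloor$ independent hemispheres $H_1,\dots,H_k$, each conditioned on this event. By~\eqref{eq:hemi},
\[
\E\sum_{i<j}|\ip{\psi_{H_i}}{\psi_{H_j}}|\le Ck^2NrR\log^2N\le\frac{Nr}{16\pi}.
\]
Hence there is a choice of hemispheres for which, for all $i\ne j$,
\[
\E(U_{H_i}-U_{H_j})^2\ge\tfrac12\|\psi_{H_i}-\psi_{H_j}\|^2\ge\frac{Nr}{16\pi}.
\]
Since $\log k\ge(\log N)/C$, Proposition~\ref{prop:gauss}.ii completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The commutator entered the definition of quantum discrepancy as the variance of a single set. By Corollary~\ref{cor:col}, the commutator metric and the diagonal of $\chi$ determine the distribution of the discrepancy of the whole system, up to $O(\log M\log N)$. By Theorem~\ref{thm:match}, a determinantal coloring can beat matchings by more than a constant factor and this error only if it is biased. So any such gain has to involve the choice of the fractional coloring on the diagonal.

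We do not know whether the error in Theorem~\ref{thm:main} can be reduced to $O(\log 2M)$. In our proof, the extra logarithm counts the times that the number of hidden points is halved. It would also be interesting to find the best constant in Theorem~\ref{thm:match}.ii, and a classical model that plays the role of matchings for quantum colorings with a prescribed non-zero diagonal.

\end{document}
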